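# When is the no transaction cone monotone in the costs? Consumption and portfolio in a Lévy market

Claude

*Autonomous unpublished manuscript*

**Abstract:** Framstad, Øksendal and Sulem conjectured that, in a market with jumps, the no transaction cone opens monotonically to the first quadrant as the proportional costs grow. We consider a geometric Lévy stock and power utility with relative risk aversion $R\ne1$, assuming a positive effective discount rate and a finite frictionless value. When the Merton fraction lies in $(0,1)$, we prove the conjecture for $R<1$ and every Lévy process. For each $R>1$ it fails in some jump diffusion market, where the cone even misses the Merton line, but it holds under a unimodality condition on the Lévy density. We also treat Merton investors who borrow or sell short, valuing each boundary at its own trading price. For $R<1$ the boundary where the position is built up is monotone, and the other one need not be. For $R>1$ the boundary where the position is unwound is monotone.

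**Key-words:** Transaction costs, Lévy processes, Singular stochastic control, Free boundaries, Comparative statics.

## 1 Introduction

An investor consumes from a bank account with zero interest and trades a stock whose price satisfies

$$dP(t)=P(t^-)\Big(\alpha\,dt+\sigma\,dW(t)+\int_{-1}^\infty\eta\,\tilde N(dt,d\eta)\Big),\qquad P(0)=1.$$

Here $\sigma\ge0$, $W$ is a Wiener process, and $\tilde N$ is a compensated Poisson random measure whose Lévy measure $q$ on $(-1,\infty)$ satisfies $\int(\eta^2\wedge|\eta|)\,dq<\infty$. An interest rate $r$ is covered by replacing $\alpha$ with $\alpha-r$, and the discount rate $\delta$ below with $\delta-\gamma r$.

The stock is bought at $aP$ and sold at $bP$, where $a=1+\lambda>b=1-\mu>0$. The amounts held in the two assets evolve by

$$dX=-c\,dt-a\,d\mathcal L+b\,d\mathcal M,\qquad dY=Y(t^-)\frac{dP}{P(t^-)}+d\mathcal L-d\mathcal M .$$

A policy is *admissible* if $c\ge0$ is progressive, $\mathcal L,\mathcal M$ are adapted, right-continuous and nondecreasing, and $(X,Y)$ stays in $\mathcal S=\{x+ay\ge0,\ x+by\ge0\}$. A superscript $0$ denotes the interior of a set. Let $U(c)=c^\gamma/\gamma$ with $\gamma<1$, $\gamma\neq0$, and put $R=1-\gamma$. The value function is

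$$V(x,y)=\sup\mathbb E^{x,y}\int_0^\infty e^{-\delta t}U(c(t))\,dt .$$

It is concave and homogeneous of degree $\gamma$.

On the interval $I=\{u:1+u\eta\ge0\text{ for all }\eta\in\operatorname{supp}q\}$ define

$$g(u)=\alpha u-\tfrac12R\sigma^2u^2+\int\big(U(1+u\eta)-U(1)-u\eta\big)\,dq,\qquad k(u)=\frac{\delta-\gamma g(u)}{R}.$$

**Standing assumptions.** $P$ is not deterministic, so $g$ is strictly concave. The function $g$ has a maximizer $u^*$, the *Merton fraction*, and

$$u^*\notin\{0,1\},\qquad \delta>\max\{0,\gamma g(u^*)\}.\tag{1.1}$$

The usual frictionless verification argument, namely Itô's formula for $e^{-\delta t}K^*U(\epsilon+X+sY)$ with $\epsilon\downarrow0$, gives

$$V(x,y)\le K^*U(x+sy)\quad\text{for } s\in[b,a],\qquad K^*=k(u^*)^{-R}.\tag{1.2}$$

Let $A_B/\gamma$ and $A_S/\gamma$ be the suprema of $V$ on the lines $x+ay=1$ and $x+by=1$. The *buy* and *sell regions* are the following subsets of $\mathcal S^0$:

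$$B=\{V=A_BU(x+ay)\}=\Big\{\frac{ay}{x+ay}\le u_B\Big\},\qquad S=\{V=A_SU(x+by)\}=\Big\{\frac{by}{x+by}\ge u_S\Big\}.$$

The *no transaction cone* is $D=\mathcal S^0\setminus(B\cup S)$. Thus each of the boundaries $u_B,u_S$ is a fraction of wealth valued at the price of the corresponding trade, as in [GGMS]. Multiplying $a$ and $b$ by a common factor only rescales $y$. Hence $A_B,A_S,u_B,u_S$ depend on the costs only through

$$\kappa=a/b>1,$$

and we may allow any $0<b<a$.

For $q=0$ the problem was solved by Davis and Norman [DN] and Shreve and Soner [SS]. It reduces to a first order ordinary differential equation [CSZ], [HTZ]. From this equation Hobson, Tse and Zhu [HTZ] deduced that $u_B$ is nonincreasing and $u_S$ nondecreasing in $\kappa$. They also found that, under leverage, the boundaries valued at the price $P$ need not be monotone. See [HHT] for recursive preferences and [Sp] for a finite horizon.

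With jumps the equation is nonlocal and this reduction is unavailable. Framstad, Øksendal and Sulem [FØS] treated jump diffusions with $0<\gamma<1$ and showed, under smoothness and other assumptions, that reflection at $\partial D$ is optimal. The viscosity theory was developed further in [DKL]. At the end of their report, the authors of [FØS] conjectured that the boundaries of $D$ move monotonically to the axes as $\lambda\to\infty$ and $\mu\to1$. Following [SS, Remark 11.3], they also conjectured that costs reduce leverage, and they expected the same for short selling.

This paper addresses these conjectures. Call $u_B$ *monotone* if it is nonincreasing in $\kappa$, and $u_S$ *monotone* if it is nondecreasing. Under the standing assumptions we prove the following (Theorems 4.4, 5.1, 5.2 and 6.1).

| | $u^*<0$ | $0<u^*<1$ | $u^*>1$ |
|---|---|---|---|
| $R<1$ | $u_S$ is monotone; $u_B$ need not be | both are monotone | $u_B$ is monotone; $u_S$ need not be |
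| $R>1$ | $u_B$ is monotone; $u_S\ge u^*$ | neither need be monotone; both are under (5.1) | $u_S$ is monotone; $u_B\le u^*$ |

The first row is a complete answer in the range of utilities of [FØS]. In both rows the investor never buys beyond a leveraged Merton fraction, and never sells beyond a negative one, when the stock is valued at the trading price. Every failure in the table occurs with $\sigma>0$ and a single jump size.

The threshold $R=1$ is familiar from one-period portfolio choice [FP]. The difficulty here is that a change of costs also changes consumption, which can push a boundary the wrong way. For $R<1$ we overcome this by comparing the marginal values $V_x$ and $V_y$ separately. We work with the value function only, and assume neither smoothness of $V$ nor existence of an optimal policy.

## 2 A discrete approximation of the value function

Let $F$ be concave and homogeneous of degree $\gamma$ on a convex cone, with $\gamma F>0$ in the interior. Put

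$$A_F(s)=\gamma\sup\{F(x,y):x+sy\le1\}.$$

If $(p,ps)$ with $p>0$ is a supergradient of $F$ at $(x,y)$, Euler's identity gives

$$F=A_F(s)U(x+sy),\qquad p=\frac{\gamma F}{x+sy}=A_F(s)(x+sy)^{-R}.\tag{2.1}$$

We write $s=s_F(x,y)$. Applying (2.1) and the bound $F\le A_F(s)U(x+sy)$ at two points shows that $s_F$ is nonincreasing in the polar angle. In particular $ys_F$ is nondecreasing in $x$. For $F=V$ we have $s_V\in[b,a]$, and $s_V\in(b,a)$ on $D$.

For $h>0$ let

$$\tau=h\wedge\inf\{t:|\log P(t)|\ge\epsilon_h\},\qquad\xi=P(\tau),\qquad m=\mathbb E\int_0^\tau e^{-\delta t}dt,$$

where $\epsilon_h\to0$ so slowly that $\mathbb P(\tau<h)\to0$ as $h\to0$. Then $m/h\to1$. With

$$\mathcal AF=-\delta F+\alpha yF_y+\tfrac12\sigma^2y^2F_{yy}+\int\big(F(x,y+y\eta)-F-y\eta F_y\big)\,dq,$$

Dynkin's formula reads

$$\mathbb E[e^{-\delta\tau}F(x,y\xi)]-F(x,y)=\mathbb E\int_0^\tau e^{-\delta t}\mathcal AF(x,yP(t))\,dt .\tag{2.2}$$

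Let $\eta_-,\eta_+$ be the infimum and supremum of $\operatorname{supp}q\cup\{0\}$, and put $\xi_\pm=e^{\pm2\epsilon_h}(1+\eta_\pm)$. Define

$$\Gamma=\{x+b\xi_-y\ge0,\ x+a\xi_+y\ge0\},$$

where the second condition means $y\ge0$ if $\xi_+=\infty$. A nonzero position in $\Gamma$ stays in $\mathcal S^0$ up to and including time $\tau$. Let $\Gamma_*$ be the same cone with $\epsilon_h$ replaced by $0$.

One step $v\mapsto v^+$ of the scheme consists of waiting, consuming and trading:

$$\begin{aligned}w(x,y)&=\mathbb E[e^{-\delta\tau}v(x,y\xi)]\ \text{ on }\Gamma,\qquad w=-\infty\ \text{ elsewhere},\\ f(x,y)&=\sup_{c\ge0}\{mU(c)+w(x-hc,y)\},\\ v^+(z)&=\sup\{f(z'):z-z'\in\mathcal S\}.\end{aligned}\tag{2.3}$$

This is a discrete time problem of the type studied in [C]. We shall use the identity

$$\sup_c\{mU(c)+AU(1-hc)\}=\frac{(k_h+A^{1/R})^R}{\gamma},\qquad k_h=(mh^{-\gamma})^{1/R}\sim h.\tag{2.4}$$

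Start from $v_0=0$ if $\gamma>0$. If $\gamma<0$, start from $v_0=K_hU(\min\{x+ay,x+by\})$, where

$$K_h=k_h^R\big(1-(\mathbb Ee^{-\delta\tau})^{1/R}\big)^{-R}\longrightarrow(R/\delta)^R .$$

This is the value of liquidating and holding only cash. The iterates $v_{n+1}=v_n^+$ increase to a fixed point $V^h$ of (2.3). We denote its intermediate functions by $w^h,f^h$.

**Lemma 2.1.** *We have $V^h\le V$, and $V^h\to V$ locally uniformly on $\mathcal S^0$ as $h\to0$. Consequently $A_{V^h}(s)\to A_V(s)$ for $s\in[b,a]$.*

**Proof.** A policy of the scheme sets aside $hc$ and consumes at rate $c$ during a step of length at most $h$. It is admissible, so $V^h\le V$.

Conversely, fix $z\in\mathcal S^0$, $T<\infty$, a small $\rho>0$, and an admissible policy from $z-(3\rho,0)$. Its state $(X,Y)$ stays in $\Gamma_*$, since otherwise a jump would cause insolvency with positive probability. Assume first that $c$ is bounded and continuous.

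Let $\tau_j$ be the successive step times. Starting from $z$, at each $\tau_j<T$ buy and sell the numbers of shares that the given policy bought and sold since the previous step time. Then consume at rate $c(\tau_j)+\rho/T$. The resulting stock position is $Y(\tau_j)$. The cash is at least $X(\tau_j)+2\rho$, less an error that tends to $0$ in probability, uniformly in $j$. Indeed:

- the error from delaying the trades vanishes by right-continuity of $P$ and dominated convergence;
- the Riemann sums of $c$ converge;
- by Wald's identity, the cash set aside but not consumed has mean $O(h/\mathbb E\tau-1)$.

So, with probability tending to one, all these positions lie in $\Gamma+(\rho,0)$. Liquidate at the first step time at which this would fail or at which $\tau_j\ge T$. Liquidation yields at least $\rho$. The total reward is bounded below uniformly in $h$, and its mean is at most $V^h(z)$. Fatou's lemma gives

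$$\liminf_{h\to0}V^h(z)\ge\mathbb E\int_0^Te^{-\delta t}U(c(t)+\rho/T)\,dt-C_\rho e^{-\delta T}.$$

For general $c$, apply this to the averages $n\int_{(t-1/n)^+}^t(c\wedge n)\,ds$, which preserve admissibility, and use Fatou's lemma again. Now let $T\to\infty$, optimize over policies, and let $\rho\to0$. Finally, pointwise convergence of concave functions is locally uniform. $\square$

Let $Q$ be the closed first quadrant, and put

$$\mathcal C=\{y\le0\}\ \text{ if }u^*<0,\qquad \mathcal C=Q\ \text{ if }0<u^*<1,\qquad\mathcal C=\{y\ge0\}\ \text{ if }u^*>1 .$$

Define $\psi$ by $\mathbb EP(t)^p=e^{t\psi(p)}$. Then

$$\psi(1)=\alpha=g'(0),\qquad\psi(\gamma)=\gamma g(1),\qquad\psi(\gamma)-\psi(\gamma-1)=g'(1),\tag{2.5}$$

with one-sided derivatives at endpoints of $I$. The last identity holds whenever $\psi(\gamma)<\infty$.

**Lemma 2.2.** *For small $h$, the iterates $v_n$ are unchanged if $\Gamma$ is replaced by $\Gamma\cap\mathcal C$.*

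**Proof.** If $u^*>0$ then $\alpha>0$, so (2.2) gives $\mathbb E[e^{-\delta\tau}\xi]\ge\mathbb Ee^{-\delta\tau}$ for small $h$. Suppose that $v(x,y)=v(x+ay,0)$ for $y\le0$, as holds for $v_0$. Jensen's inequality gives $w(x,y)\le w(x+ay,0)$ for $y\le0$. So short positions may be deleted from $\Gamma$, and $v^+$ inherits the property. The case $u^*<0$ is symmetric.

If $0<u^*<1$ we must also delete the points with $x<0$. There are none in $\Gamma$ if $\eta_-=-1$. Otherwise $g'(1)<0$ gives $\mathbb E[e^{-\delta\tau}\xi^{\gamma-1}]\ge\mathbb E[e^{-\delta\tau}\xi^\gamma]$ for small $h$. Repeat the argument for the property $v(x,y)=v(0,y+x/b)$ on $\{x\le0\}$, applying Jensen's inequality to $U(x/\xi+by)$ with the weight $e^{-\delta\tau}\xi^\gamma$. $\square$

From now on $h$ is small and $\Gamma$ stands for $\Gamma\cap\mathcal C$.

**Lemma 2.3.** *Let $v$ be one of the $v_n$ or $V^h$, and write $s^+=s_{v^+}$.*

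**a)** *$f$ is $C^1$ on $\Gamma^0$, and $v^+$ is $C^1$ on $\mathcal S^0\setminus\{y=0\}$. On $\Gamma^0$ the optimal $c$ is positive, $f_x=(m/h)U'(c)$, and $\nabla f(x,y)$ is a supergradient of $w$ at $(x-hc,y)$.*

**b)** *$A_{v^+}=A_f$ on $[b,a]$. On $\Gamma^0$ we have $s^+=\max\{b,\min\{s_f,a\}\}$, and $v^+=f$ where $b<s^+<a$. On $(\mathcal C\cap\mathcal S)^0\setminus\Gamma^0$ we have $s^+=b$ if $y>0$, and $s^+=a$ if $y<0$.*

**c)** *Consider two functions $w,\hat w$ as in (2.3), as functions of $x$ alone, with the domain of $\hat w$ contained in that of $w$. If $\theta\ge1$ and $w-\theta\hat w$ is nonincreasing, then $f_x\le\theta\hat f_x$ in the interior of the domain of $\hat w$.*

**d)** *If $\mathcal C=Q$, then on $Q^0$ the function $V^h_x$ is nonincreasing in $y$; equivalently, $V_y^h$ is nonincreasing in $x$. Moreover $V\in C^1(Q^0)$, and $V$ has the same property.*

**Proof.** **a)** The suprema are attained, by compactness and upper semicontinuity. Extra cash can always be consumed, so for the optimal $c$,

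$$f(x+t,y)-f(x,y)\ge m\big(U(c+t/h)-U(c)\big),$$

and likewise for $v^+$. These concave functions are locally Lipschitz, so $c>0$, and they are differentiable in $x$. Euler's identity determines the other component of a supergradient when $y\ne0$. The last assertion is the usual rule for sup-convolutions.

**b)** The first assertion holds because trading does not increase $x+sy$ for $s\in[b,a]$. Let $z'$ be optimal for $z$. Then $\nabla v^+(z)$ is a supergradient of $f$ at $z'$ and is orthogonal to $z-z'\in\mathcal S$. So $z'=z$ if $b<s^+<a$. If $s^+=a$, then $z-z'$ is a nonnegative multiple of $(a,-1)$, and monotonicity of supergradients gives $s_f(z)\ge a$. Similarly, $s^+=b$ implies $s_f(z)\le b$. Finally, $z'\in\Gamma+(hc,0)$ with $c>0$. Hence $y>0$ and $s^+>b$ force $z\in\Gamma^0$. The case $y<0$ is symmetric.

**c)** If $f_x>\theta\hat f_x$, then $c<\hat c$ by a). At almost every $x'\in(x-h\hat c,x-hc)$ we then have

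$$f_x(x)\le w_x(x')\le\theta\hat w_x(x')\le\theta\hat f_x(x),$$

a contradiction.

**d)** The property holds for $v_0$ and passes from $v$ to $w$. It passes to $f$ by c), applied with $\theta=1$ to two values of $y$. The continuous function $v_x^+(x,\cdot)$ equals $A_f(a)(x+ay)^{-R}$, $f_x$ and $A_f(b)(x+by)^{-R}$ on three consecutive intervals. So the property passes to $v^+$, and in the limit to $V^h$. The functions $(V^h_x)^{-1/R}$ are therefore nondecreasing in both variables and homogeneous of degree one. Hence they are locally equicontinuous, which gives the statement about $V$. $\square$

## 3 The integro-differential inequality and the free boundaries

Let $\tilde U(p)=\sup_c\{U(c)-cp\}=\frac R\gamma p^{-\gamma/R}$ and $O=(\Gamma_*\cap\mathcal C)^0$. For fixed $x\neq0$ we regard

$$H=\mathcal AV+\tilde U(V_x)$$

as a distribution in $y$ on the corresponding section of $O$.

**Lemma 3.1.** **a)** *$H\le0$ on $O$, and $H=0$ on $D\cap O$.*

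**b)** *Within each open quadrant, $H/|V|$ is nondecreasing in the polar angle on $B^0\cap O$, and nonincreasing on $S^0\cap O$.*

**Proof.** We claim that $H^h=(f^h-V^h)/h$ tends to $H$ in distributions. Mollification in $\log|y|$ commutes with $\mathcal A$ and with the expectation in (2.3). Jumps from a compact subset of $O$ lead to points at which $|V^h|\le C(1+|y|)$, uniformly in $h$. Hence (2.2), applied to the mollified $V^h$, and Lemma 2.1 give $(w^h-V^h)/h\to\mathcal AV$.

In particular the concave functions $w^h$ converge to $V$ on $O$. So $w^h_x\to V_x$ almost everywhere, with local bounds away from $0$ and $\infty$. For every small $hc\ge0$,

$$mU(c)-hc\,w^h_x(x-hc,y)\le f^h-w^h\le\sup_{c'}\{mU(c')-hc'w_x^h(x,y)\}.$$

Thus $(f^h-w^h)/h\to\tilde U(V_x)$ almost everywhere and locally boundedly. This proves the claim.

We have $H^h\le0$. On compact subsets of $D\cap O$ we have $b<s_{V^h}<a$ for small $h$, so $H^h=0$ there. This gives a).

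On compact subsets of $B^0\cap O$ we eventually have $s_{V^h}>b$, and hence $s_{f^h}\ge s_{V^h}$. The angular derivative of $\gamma^{-1}\log(\gamma F)$ is $(xs_F-y)/(x+s_Fy)$, which increases with $s_F$. So $H^h/|V^h|$ is nondecreasing in the angle. Since $H^h\le0$, the convergence $H^h\to H$ holds vaguely as measures, and the monotonicity passes to the limit. The sell region is treated in the same way. $\square$

For $A>0$ and $u\in I$ put

$$\Lambda(A,u)=\tilde U(A)+A\big(g(u)-\delta/\gamma\big)=\frac{RA}\gamma\big(A^{-1/R}-k(u)\big).$$

For $p\in\{a,b\}$ let $N_p=A_V(p)U(x+py)-V\ge0$ on $\mathcal S^0$, and $N_p=0$ elsewhere. Define

$$H_p(u)=\Lambda(A_V(p),u)-\int N_p\big(1-u,\,u(1+\eta)/p\big)\,dq(\eta).\tag{3.1}$$

This equals $H(1-u,u/p)$ when that point lies in $O$ and in the interior of the region where one trades at the price $p$.

**Lemma 3.2.** *There are $\bar u_a,\bar u_b\in I$ with $\bar u_a\le u_B$ and $u_S\le\bar u_b$ such that, for $p\in\{a,b\}$, we have $(1-\bar u_p,\bar u_p)\in\mathcal C$ and $H_p(\bar u_p)\ge0$.*

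**Proof.** Let $z_h=(1-u_h,u_h/p)$ maximize $w^h$ on the line $x+py=1$. Write $A^h=A_{V^h}(p)$ and $A=A_V(p)$. By (2.4),

$$(A^h)^{1/R}=k_h+(\gamma w^h(z_h))^{1/R}.$$

Hence $(w^h(z_h)-A^h/\gamma)/h\to-\tilde U(A)$. That is,

$$A^hG_h(u_h)-h^{-1}\mathbb E\big[e^{-\delta\tau}N^h(1-u_h,u_h\xi/p)\big]\to-\tilde U(A),\tag{3.2}$$

where $N^h=A^hU(x+py)-V^h\ge0$ and

$$G_h(u)=h^{-1}\big(\mathbb E[e^{-\delta\tau}U(1-u+u\xi)]-U(1)\big).$$

The functions $G_h$ are concave, and by (2.2) they converge to $g-\delta/\gamma$ on $I^0$. By (3.2), $G_h(u_h)$ is bounded below, whereas $g\to-\infty$ at any infinite end of $I$. So $u_h$ is bounded. Along a subsequence $u_h\to\bar u_p$, and concavity gives $\limsup G_h(u_h)\le g(\bar u_p)-\delta/\gamma$.

By (2.2), $h^{-1}\mathbb E[e^{-\delta\tau}\phi(\xi)]\to\int\phi(1+\eta)\,dq$ for $\phi\in C^2_c((0,\infty)\setminus\{1\})$. Also $N^h\to N_p$ locally uniformly on $\mathcal S^0$. So the lower limit of the subtracted term in (3.2) is at least the integral in (3.1) at $\bar u_p$. This proves $H_p(\bar u_p)\ge0$.

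The optimal $hc$ in (2.4) tends to $0$, and $V\ge A^h/\gamma$ at the point $(1-hc)z_h+(hc,0)$. By (1.2) the limit point $(1-\bar u_p,\bar u_p/p)$ lies in $\mathcal S^0$, and so $V=A/\gamma$ there. It therefore belongs to $B$ if $p=a$, and to $S$ if $p=b$. $\square$

**Lemma 3.3.** *If $0<u^*<1$, then $u_B,u_S\in(0,1)$ and $D\neq\emptyset$.*

**Proof.** Suppose $\bar u_b=1$. Then $\Lambda(A_S,1)\ge0$. Together with (1.1), this gives $k:=k(1)>0$ and $V(0,1/b)=A_S/\gamma\le k^{-R}/\gamma$. The right side is the reward from holding only stock and consuming its liquidation value at rate $k$.

Modify this policy as follows: convert an amount $\epsilon$ of liquidation value into cash at time $0$, and reinvest it in stock at time $T$. The modified reward is

$$k^{-R}\Big(U(1-\epsilon)+e^{-\delta T}\,\mathbb E\big[U((1-\epsilon)Z+\epsilon/\kappa)-U((1-\epsilon)Z)\big]\Big),\qquad Z=e^{-kT}P(T).$$

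By Fatou's lemma and (2.5), its lower right derivative at $\epsilon=0$ is at least $k^{-R}(\kappa^{-1}e^{-g'(1)T}-1)$. This is positive for large $T$, a contradiction. So $u_S<1$.

Exchanging cash and stock, with $e^{\alpha T}$ in place of $e^{-g'(1)T}$, gives $u_B>0$. Since $B^0\cap S^0=\emptyset$, both boundaries lie in $Q^0$. There $s_V$ is continuous by Lemma 2.3 d), so it takes values in $(b,a)$, and $D\ne\emptyset$. $\square$

**Lemma 3.4.** *As $\kappa\downarrow1$, the numbers $A_B,A_S$ tend to $K^*$, and $u_B,u_S,\bar u_a,\bar u_b$ tend to $u^*$. This remains true if at the same time $(\alpha,\sigma)$ converges, with $u^*$ fixed, to a pair satisfying the standing assumptions.*

**Proof.** Take $b=1$ and put $A=\gamma V(1,0)$. Then $V$ lies between $AU(x+ay)$ and $AU(x+by)$. Also, $A/\gamma$ lies between the value of holding only cash and $K^*/\gamma$. Along a subsequence, therefore, $V\to\bar AU(x+y)$ with $0<\bar A<\infty$.

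The inequality $H\le0$ passes to the limit, with the domination used in Lemma 3.1. It gives $\Lambda(\bar A,u)\le0$ for $u\in I^0$ near $u^*$, and hence for $u=u^*$. So $\bar A/\gamma\ge K^*/\gamma$. Both $A_B/\gamma$ and $A_S/\gamma$ lie between $A/\gamma$ and $K^*/\gamma$, so $A_B,A_S\to K^*$.

Now $\Lambda(A_V(p),\bar u_p)\ge0$ and the strict concavity of $g$ give $\bar u_p\to u^*$. The boundary rays of $B$ and $S$ lie between the rays given by $\bar u_a$ and $\bar u_b$, which completes the proof. $\square$

## 4 Monotonicity for risk aversion below one

In this section $0<\gamma<1$. In the three lemmas $h$ is fixed, and $V,w,f,A_B,A_S$ refer to the fixed point of the scheme.

At a given point $(x,y)\in\mathcal C^0$ put $\Phi(s)=A_f(s)(x+sy)^{-R}$. By (2.1), $f_x=\Phi(s_f)$ and $v^+_x=\Phi(s^+)$. Since $f=-\infty$ outside $\mathcal C$, the definition of $A_f$ shows:

- if $\mathcal C\subset\{y\ge0\}$, then $A_f$ and $\Phi$ are nonincreasing in $s$;
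- if $\mathcal C=\{y\le0\}$, then $A_f$ and $\Phi$ are nondecreasing in $s$;
- if $\mathcal C=Q$, then $s^\gamma A_f(s)$ and $s\Phi(s)=s^\gamma A_f(s)(x/s+y)^{-R}$ are nondecreasing in $s$.

**Lemma 4.1 (The marginal value of cash).** *Let two pairs of prices satisfy $(a-\hat a)y\ge0$ and $(b-\hat b)y\ge0$ on $\mathcal C$. Put $\theta=\max\{1,A_B/\hat A_B,A_S/\hat A_S\}$. Then $V_x\le\theta\hat V_x$ on $(\mathcal C\cap\hat{\mathcal S})^0$.*

**Proof.** Let $\mathcal C\subset\{y\ge0\}$. The other case follows by exchanging the roles of the two prices. We prove $(v_n)_x\le\theta\hat V_x$ by induction, starting from $v_0=0$. Assume it for $v=v_n$, let $f,\Phi,s^+$ belong to this step, and put $\hat s=s_{\hat V}$. Note that $A_f(a)\le A_B$ and $A_f(b)\le A_S$.

If $s^+=a$, then

$$v_x^+\le A_B(x+ay)^{-R}\le\theta\hat\Phi(\hat a)\le\theta\hat\Phi(\hat s)=\theta\hat V_x.$$

If $\hat s=\hat b$, then

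$$v_x^+\le\Phi(b)\le A_S(x+by)^{-R}\le\theta\hat\Phi(\hat b)=\theta\hat V_x .$$

Otherwise $s^+<a$ and $\hat s>\hat b$. By Lemma 2.3 b), the point lies in $\hat\Gamma^0\subset\Gamma^0$, and we have $s_f\le s^+$ and $s_{\hat f}\ge\hat s$. By the induction hypothesis $w-\theta\hat w$ is nonincreasing in $x$. Lemma 2.3 c) then gives $v_x^+\le f_x\le\theta\hat f_x\le\theta\hat V_x$. $\square$

Now let $\kappa_1<\kappa_2$, and label the two markets $1$ and $2$. Narrowing the spread increases the value, so

$$\theta_B:=A_B^1/A_B^2\ge1,\qquad\theta_S:=A_S^1/A_S^2\ge1 .$$

**Lemma 4.2.** **a)** *If $\mathcal C\subset\{y\ge0\}$, then $\theta_S\le\theta_B$.*

**b)** *If $\mathcal C=\{y\le0\}$, then $\theta_B\le\theta_S$.*

**c)** *If $\mathcal C=Q$, then $\theta_B\le(\kappa_2/\kappa_1)^\gamma\theta_S$.*

**Proof.** Let $\theta\ge1$ be the right side of the inequality to be proved. Normalize $b_1=b_2$ in a), and $a_1=a_2$ in b) and c). The two markets then have the same sets $\Gamma$ and $\mathcal C\cap\mathcal S$. On the latter set we claim that

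$$V^1\le\theta A_{f^2}(s)U(x+sy)\qquad\text{for }s\in[b_2,a_2]\setminus[b_1,a_1].\tag{4.1}$$

In the three cases we have, respectively,

$$V^1\le\theta A_{f^2}(a_2)U(x+a_1y),\qquad V^1\le\theta A_{f^2}(b_2)U(x+b_1y),\qquad V^1\le\theta b_2^\gamma A_{f^2}(b_2)U(x/b_1+y).$$

So (4.1) follows from the three monotonicity properties listed above.

Suppose $v_n^1\le\theta V^2$ on $\mathcal C\cap\mathcal S^0$, as holds for $n=0$. Since $U\ge0$ and $\theta\ge1$, the function $f$ built from $v_n^1$ is at most $\theta f^2$. Hence $v^1_{n+1}\le\theta A_{f^2}(s)U(x+sy)$ for $s\in[b_1,a_1]$. By (4.1) this holds for all $s\in[b_2,a_2]$. Choosing $s=s_{V^2}(x,y)$ gives $v_{n+1}^1\le\theta V^2$.

In the limit $f^1\le\theta f^2$, so $A_{f^1}\le\theta A_{f^2}$. Evaluate this at the common price. $\square$

**Lemma 4.3 (The marginal value of stock).** *If $\mathcal C=Q$ and $b_1=b_2=b$, then $V_y^1\le\theta_SV_y^2$ on $Q^0$.*

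**Proof.** Write $s_i=s_{V^i}$, so that $V_y^i=s_i\Phi^i(s_i)$. If $s_1=b$, then

$$V^1_y=\theta_Sb\,\Phi^2(b)\le\theta_SV_y^2.$$

If $s_2=a_2$, then Lemma 4.2 c) gives

$$V_y^1\le a_1^\gamma A_B^1(x/a_1+y)^{-R}\le\theta_Sa_2^\gamma A_B^2(x/a_2+y)^{-R}=\theta_SV_y^2 .$$

Let $M=\sup_{Q^0}y(V_y^1-\theta_SV_y^2)/V^1\le\gamma$, and suppose $M>0$. At a point where the numerator is positive we have $s_1>b$ and $s_2<a_2$. By Lemma 2.3 b), $V_y^1\le f_y^1$ and $V_y^2\ge f_y^2$ there. Moreover $f_y^i=w_y^i(x-hc_i,y)$, where $c_i$ is the optimal consumption.

Lemma 4.1, with the hats on market 1 and $\theta=1$, gives $V_x^2\le V^1_x$. So $c_2\ge c_1$ by Lemma 2.3 a) and c). By Lemma 2.3 d), $f^2_y\ge w_y^2(x-hc_1,y)$. Therefore

$$y(V^1_y-\theta_SV_y^2)\le y\,(w_y^1-\theta_Sw_y^2)(x-hc_1,y)\le Mw^1(x-hc_1,y)\le M\big(V^1-mU(c_1)\big).$$

Finally, $(m/h)U'(c_1)=f_x^1\le A_S^1(x+by)^{-R}$ and $V^1\le A_S^1U(x+by)$. So $mU(c_1)\ge\epsilon V^1$, with $\epsilon>0$ independent of the point. Hence $M\le(1-\epsilon)M$, a contradiction. $\square$

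**Theorem 4.4.** *Let $0<\gamma<1$.*

**a)** *If $u^*>0$, then $u_B$ is nonincreasing in $\kappa$, and $u_B\le u^*$.*

**b)** *If $u^*<1$, then $u_S$ is nondecreasing in $\kappa$, and $u_S\ge u^*$.*

**Proof.** By Lemma 3.4 it suffices to prove the monotonicity.

**a)** Take $a_1=a_2=a$, and consider the scheme first. By Lemmas 4.1 and 4.2 a), the function $G=V^1-\theta_BV^2$ is nonincreasing in $x$ on $(\mathcal C\cap\mathcal S_2)^0$. We have $V^i(x,0)=A_B^iU(x)$, and $V^i(x,y)$ lies between $V^i(x+b_iy,0)$ and $V^i(x+ay,0)$. Since $\gamma<1$, it follows that $G\to0$ as $x\to\infty$. Hence $G\ge0$.

By Lemma 2.1 this inequality also holds for the continuous problem. At a point of $B_2\cap\mathcal C$ it gives

$$A_B^1U(x+ay)\ge V^1\ge\theta_BV^2=A_B^1U(x+ay).$$

So the point belongs to $B_1$, and $u_B(\kappa_2)\le u_B(\kappa_1)$.

**b)** Take $b_1=b_2=b$ and $G=V^1-\theta_SV^2$. If $u^*<0$, Lemmas 4.1 and 4.2 b) give $G\ge0$ as in a), now with $V^i(x,0)=A_S^iU(x)$. If $0<u^*<1$, then $G$ is nonincreasing in $y$ by Lemma 4.3. It tends to $0$ as $y\to\infty$, because $V^i(0,y)=A_S^iU(by)$. So again $G\ge0$. In both cases we conclude as before that $S_2\cap\mathcal C\subset S_1$. $\square$

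**Corollary 4.5.** *Let $0<\gamma<1$ and $0<u^*<1$. Then $D$ increases with $\lambda$ and with $\mu$, and its closure contains the Merton line. Its boundaries lie in the open first quadrant and tend monotonically to the axes as $\lambda\to\infty$ and $\mu\to1$.*

**Proof.** By Lemma 3.3, $D$ is the part of $Q^0$ where

$$\frac1{1+\lambda}\,\frac{u_B}{1-u_B}<\frac yx<\frac1{1-\mu}\,\frac{u_S}{1-u_S}.$$

Apply Theorem 4.4. $\square$

## 5 Monotonicity for risk aversion above one

In this section $\gamma<0$. We first assume that the Lévy measure of $\log P$ has a density $\nu$ such that

$$\nu(t)\text{ is nonincreasing on }(0,\infty),\qquad e^{\gamma t}\nu(t)\text{ is nondecreasing on }(-\infty,0).\tag{5.1}$$

This includes $q=0$. It also includes the double exponential, variance gamma and CGMY models whenever the exponential decay rate of the left tail is at least $R-1$.

**Theorem 5.1.** *Let $\gamma<0$ and $0<u^*<1$, and assume (5.1). Then $u_B$ is nonincreasing and $u_S$ is nondecreasing in $\kappa$, and the conclusions of Corollary 4.5 hold.*

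**Proof.** Let $a\ge\hat a$ and $b\ge\hat b$. We show that $s:=s_V\ge\hat s:=s_{\hat V}$ on $Q^0$. Taking $a=\hat a$ then gives the monotonicity of $u_B$, and taking $b=\hat b$ gives that of $u_S$. The rest follows from Lemmas 3.3 and 3.4.

Work on the line $(x,y)=(1,e^t)$, and put

$$v=-V>0,\qquad c=V_x^{-1/R},\qquad\varpi=-\tilde U(V_x)=\frac R{|\gamma|}c^\gamma .$$

If $L$ is the generator of $\log P$, Lemma 3.1 says that

$$Lv-\delta v+\varpi\ge0,\quad\text{with equality on }D.\tag{5.2}$$

By Lemma 2.3 d) and homogeneity, $c(t)$ is nondecreasing and $e^{-t}c(t)$ is nonincreasing. With (5.1), this shows that

$$K(t,\zeta):=\frac{\nu(\zeta-t)}{\varpi(t)}\quad\text{is nondecreasing in }t\text{ for }t<\zeta,\text{ and nonincreasing for }t>\zeta.\tag{5.3}$$

The ratio $\rho=\hat v/v$ is $C^1$, and $\rho'$ has the sign of $s-\hat s$. By Lemma 3.3, $\rho'\ge0$ outside a compact interval. Suppose that $\rho$ is not nondecreasing. We double the variables, as in [CIL]. For small $\epsilon>0$ let $(t_1^\epsilon,t_2^\epsilon)$ maximize

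$$\rho(t_1)-\rho(t_2)-\epsilon(t_2-t_1)\quad\text{over }t_1\le t_2 .$$

Then $\rho'(t_i^\epsilon)=-\epsilon$. Along a subsequence the pair converges to a maximizer $t_1<t_2$ for $\epsilon=0$. With $\rho_i=\rho(t_i)$ we have

$$\rho_1>\rho_2,\qquad s(t_i)=\hat s(t_i),\qquad\rho\le\rho_1\text{ on }(-\infty,t_2],\qquad\rho\ge\rho_2\text{ on }[t_1,\infty).\tag{5.4}$$

We claim that $t_1^\epsilon\in D$ and $t_2^\epsilon\in\hat D$ for small $\epsilon$. At both points $s<\hat s$, so $s<a$ and $\hat s>\hat b$. If $s(t_1)=b$, then $\hat s\le b=s$ to the right of $t_1$, contradicting $\rho_1>\rho_2$. Likewise, $\hat s(t_2)=\hat a$ would give $s\ge\hat s$ to the left of $t_2$. The claim follows by continuity.

Put $G=\hat v-\rho(t_1^\epsilon)v$. By (5.2), near $t_1^\epsilon$ we have

$$LG\ge\delta G+\rho(t^\epsilon_1)\varpi-\hat\varpi$$

in distributions, and the right side is continuous. On an interval of small fixed radius $r$ around $t_1^\epsilon$, the function $G$ is touched from above at $t_1^\epsilon$ by a quadratic with coefficients $O(\epsilon)$. Make the contact strict by adding a quartic term, mollify $G$, and evaluate at the nearby maximum points of the difference. This gives

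$$\big(\rho\varpi-\hat\varpi\big)(t_1^\epsilon)\le C_r\epsilon+\int_{|\zeta-t_1^\epsilon|>r}G(\zeta)\,\nu(\zeta-t_1^\epsilon)\,d\zeta .$$

Let $\epsilon\to0$, and then $r\to0$ by monotone convergence. By (2.1) and (5.4), $\hat V_x=\rho_iV_x$ at $t_i$, so $\hat\varpi=\rho_i^{1-1/R}\varpi$ there. Dividing by $\rho_1\varpi(t_1)$, and arguing symmetrically at $t_2$, we obtain

$$1-\rho_1^{-1/R}\le\int\Big(\frac{\rho(\zeta)}{\rho_1}-1\Big)v(\zeta)K(t_1,\zeta)\,d\zeta,\qquad\int\Big(\frac{\rho(\zeta)}{\rho_2}-1\Big)v(\zeta)K(t_2,\zeta)\,d\zeta\le1-\rho_2^{-1/R}.$$

The first bracket is smaller than the second. By (5.3) and (5.4), the first integrand is also at most the second:

- for $\zeta<t_1$, the first bracket is nonpositive and $K(t_1,\zeta)\ge K(t_2,\zeta)$;
- for $t_1<\zeta<t_2$, the first bracket is nonpositive and the second is nonnegative;
- for $\zeta>t_2$, the second bracket is nonnegative and $K(t_1,\zeta)\le K(t_2,\zeta)$.

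Hence $\rho_1\le\rho_2$, a contradiction. $\square$

The next result needs no condition on the jumps.

**Theorem 5.2.** *Let $\gamma<0$ and $u^*\notin[0,1]$. Then $u_B\le u^*\le u_S$. If $u^*>1$, then $u_S$ is nondecreasing in $\kappa$. If $u^*<0$, then $u_B$ is nonincreasing in $\kappa$.*

**Proof.** *(i): Monotonicity.* Let hats denote a market with smaller $\kappa$. Normalize $\hat b=b$ if $u^*>1$, and $\hat a=a$ if $u^*<0$. The two schemes have the same $\Gamma$, and $v_n\le\hat v_n$. We prove by induction that

$$y\,s_{v_n}\ge y\,s_{\hat v_n}\qquad\text{on }\Omega=\mathcal S^0\cap\mathcal C\cap\{xy<0\}.\tag{5.5}$$

There is equality for $n=0$. Assume (5.5) for $v=v_n$ and $\hat v=\hat v_n$.

Put $\omega_F=yF_y/(\gamma F)=ys_F/(x+ys_F)$. Then (5.5) says that $x\omega_v\ge x\omega_{\hat v}$. For fixed $x$, the function $\omega_{\hat v}$ is nonincreasing in $|y|$ on $\Omega$. The derivative of $\log(v/\hat v)$ in $\log|y|$ is $\gamma(\omega_v-\omega_{\hat v})$. Hence $x\omega_{\hat v}$ and $v/\hat v$ are monotone in $|y|$ in the same direction. With the integrands evaluated at $(x,y\xi)$, Chebyshev's correlation inequality gives

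$$x\omega_w=\frac{\mathbb E[e^{-\delta\tau}v\,x\omega_v]}{\mathbb E[e^{-\delta\tau}v]}\ge\frac{\mathbb E[e^{-\delta\tau}v\,x\omega_{\hat v}]}{\mathbb E[e^{-\delta\tau}v]}\ge\frac{\mathbb E[e^{-\delta\tau}\hat v\,x\omega_{\hat v}]}{\mathbb E[e^{-\delta\tau}\hat v]}=x\omega_{\hat w}.$$

So $ys_w\ge ys_{\hat w}$ on $\Omega\cap\Gamma^0$.

Suppose $ys_f<ys_{\hat f}$ at a point of this set. Since $\gamma f\ge\gamma\hat f$, (2.1) gives $f_x>\hat f_x$, so $c<\hat c$. By Lemma 2.3 a) and the monotonicity of $ys_{\hat w}$ in $x$,

$$ys_f=ys_w(x-hc,y)\ge ys_{\hat w}(x-hc,y)\ge ys_{\hat f},$$

a contradiction. Lemma 2.3 b) now gives (5.5) for $n+1$.

In the limit, $ys_V\ge ys_{\hat V}$ almost everywhere on $\Omega$. If $u^*>1$, this gives $S\cap\Omega\subset\hat S$, so $\max\{u_S,1\}$ is nondecreasing in $\kappa$. By Lemma 3.4 it is at least $u^*$, and hence equal to $u_S$. If $u^*<0$, the same argument applies to $\min\{u_B,0\}$.

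*(ii): The other boundary.* Suppose $1<u^*<u_B$, and let $u\in(u^*,u_B)$. The point $(1-u,u/a)$ lies in $B^0$. It also lies in $O$, since $s_{V^h}=b$ at points with $y>0$ outside $\Gamma_*$.

Consider the post-jump point $(x,y')=(1-u,u(1+\eta)/a)$ in (3.1). For $\eta\ge0$ it lies in $B$, so $N_a=0$ there. For $\eta<0$ and almost every $u$,

$$\frac d{du}V(x,y')=\gamma V(x,y')\,\ell(s_V),\qquad\ell(s)=\frac{s(1+\eta)/a-1}{x+sy'}.$$

The function $\ell$ is increasing, and $\ell(a)<0$. Also $\gamma V\ge\gamma A_BU(x+ay')$. So this derivative is at most that of $A_BU(x+ay')$, which means that $N_a(x,y')$ is nondecreasing in $u$. Since $g$ is strictly decreasing on $(u^*,u_B)$, so is $H_a$. This contradicts Lemma 3.1 b).

If $u_S<u^*<0$, use the price $b$. Only jumps $\eta>0$ contribute, and $\ell(s_V)\ge\ell(b)>0$. So $H_b$ is strictly increasing on $(u_S,u^*)$, again contradicting Lemma 3.1 b). $\square$

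## 6 Jump diffusions in which a boundary moves inwards

**Theorem 6.1.** *In each of the following cases, and for each $\gamma$ in the stated range, there is a market satisfying the standing assumptions, with $\sigma>0$ and $q$ a point mass, in which the stated inequality holds for some $\kappa>1$:*

**a)** *$\gamma<0$, any prescribed $u^*\in(0,1)$, and $u_S<u^*$;*

**b)** *$\gamma<0$, some $u^*\in(0,1)$, and $u_B>u^*$;*

**c)** *$0<\gamma<1$, any prescribed $u^*>1$, and $u_S<u^*$;*

**d)** *$0<\gamma<1$, any prescribed $u^*<0$, and $u_B>u^*$.*

*In each of these markets the boundary concerned is not monotone in the sense of Section 1.*

**Proof.** The last assertion follows from Lemma 3.4.

Let $q$ be the unit mass at a point $\eta$ with $1+u^*\eta>0$. For small $\epsilon>0$ take

$$\kappa=e^\epsilon,\qquad\sigma=\epsilon^2,\qquad\alpha=\eta+\beta,\qquad\beta=R\sigma^2u^*-\eta(1+u^*\eta)^{-R},$$

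with $b=1$. Then $g'(u^*)=0$. Let $\beta_0$ and $k_0$ be the values of $\beta$ and $k(u^*)$ at $\epsilon=0$, where $\delta>0$ is chosen so that $k_0>0$.

For the sell boundary put $\chi=1$ and $(p,p')=(b,a)$. For the buy boundary put $\chi=-1$ and $(p,p')=(a,b)$. We require

$$\chi\eta u^*(1-u^*)<0,\qquad1+\eta+\gamma u^*(1-u^*)\eta^2<0,\qquad\chi u^*\big(\beta_0(1-u^*)+k_0\big)>0.\tag{6.1}$$

These conditions hold in a) and d) for $\eta$ close to $-1$, and in c) for large $\eta$. In b) take $u^*=2/(|\gamma|\eta)$ with $\eta$ large; then $\beta_0\to-\infty$ while $k_0$ stays constant. By Lemma 3.2 it suffices to prove that $\chi(\bar u_p-u^*)<0$ for small $\epsilon$.

*(i): The slope of $H_p$.* Fix a small interval $J$ around $u^*$, and write $A=A_V(p)$. For $u\in J$ put $z_u=(1-u,u/p)$ and $z_u'=(1-u,u(1+\eta)/p)$. By Lemma 3.4 and the first condition in (6.1), for small $\epsilon$ the point $z'_u$ lies in the region where one trades at $p'$. Hence

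$$H_p(u)=\tilde U(A)-(\delta+1)\frac A\gamma+A\big(\beta u-\tfrac12R\sigma^2u^2\big)+V(z_u'),$$

where

$$V(z'_u)=A_V(p')\,U\big(1-u+\kappa^\chi u(1+\eta)\big).$$

So $H_p$ is concave on $J$, with a second derivative bounded uniformly in $\epsilon$.

Evaluating $V$ on the two free boundaries gives

$$A_B/\gamma\le A_SU(1-u_B+u_B/\kappa),\qquad A_S/\gamma\le A_BU(1-u_S+\kappa u_S).$$

By Lemma 3.4 it follows that $A_V(p')/A=1-\chi\gamma u^*\epsilon+o(\epsilon)$. Differentiating $H_p$ and expanding in $\epsilon$, we find

$$H_p'(u^*)=\chi\epsilon A\,\frac{1+\eta+\gamma u^*(1-u^*)\eta^2}{(1+u^*\eta)^{R+1}}+o(\epsilon).$$

By the second condition in (6.1), $\chi H_p'(u^*)\le-C_1\epsilon$ with $C_1>0$.

Suppose $\chi(\bar u_p-u^*)\ge0$. Since $\bar u_p\in J$, concavity gives $H_p(u^*)\ge H_p(\bar u_p)\ge0$. Then $H_p(u^*-\chi t)\ge C_1\epsilon t-C_2t^2$ for small $t>0$, and so

$$\int_J\max\{H_p,0\}\,du\ge C_3\epsilon^3,\qquad C_3>0.\tag{6.2}$$

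*(ii): An upper bound for $H_p$.* Put $k=A^{-1/R}$, so that $k\to k_0$ and $\tilde U(A)=U(k)-kA$. Take the absolutely continuous part of $H\le0$, and use $\tilde U(V_x)\ge U(k)-kV_x$. At $(x,y)=z_u$, for almost every $u\in J$, this gives

$$0\ge\tfrac12\sigma^2y^2V_{yy}+U(k)+V(z_u')-(\delta+1)V+\gamma V\,\frac{\beta s_Vy-k}{x+s_Vy}.$$

The derivative of the last fraction in $s_V$ has the sign of $y(\beta x+k)$, which is $\chi$ by the third condition in (6.1). So the fraction is at least its value $\beta u-k$ at $s_V=p$. After this replacement, the coefficient of $-V$ is $\delta+1-\gamma(\beta u-k)$. It is close to $k_0+(1+u^*\eta)^\gamma$, and hence positive. We may therefore replace $V(z_u)$ by its upper bound $A/\gamma$. This yields

$$H_p(u)\le\tfrac12\sigma^2y^2|V_{yy}(z_u)|\qquad\text{for almost every }u\in J.$$

The functions $V$ are concave, homogeneous, and locally bounded uniformly in $\epsilon$. So $\int_J|V_{yy}(z_u)|\,du$ is bounded. The integral in (6.2) is therefore $O(\epsilon^4)$, a contradiction. $\square$

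**Remark 6.2.** In case a) take $\mu=0$. For a suitable $\lambda$ the cone $D$ lies strictly below the Merton line, although it shrinks to that line as $\lambda\downarrow0$. Thus, among the exponents $\gamma<1$, $\gamma\ne0$, the cones are nested in every jump diffusion market with $0<u^*<1$ if and only if $\gamma>0$.

The values $R=2$, $u^*=1/2$, $\eta=-0.9$ satisfy (6.1). The economic reason is that after a crash the investor buys at the ask price. For $R>1$ this cost raises the marginal utility of the cash carried into a large crash, so the investor sells earlier.

## For future research

- For $R>1$, Theorem 5.2 places $u_B$ below a Merton fraction $u^*>1$, and $u_S$ above a Merton fraction $u^*<0$. We have not decided whether these two boundaries are always monotone.
- Condition (5.1) is only shown to be sufficient. It does not cover normally distributed log-jumps with negative mean.
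- Logarithmic utility and the cases $u^*\in\{0,1\}$ are not treated here.
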